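# A SHORT PROOF OF THE PACKING FACET THEOREM FOR k-COLORABLE SUBGRAPHS AND ORBITOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a graph on $n$ nodes and $n>k\ge 2$, consider the convex hull of the partial $k$-colorings whose color classes are sorted lexicographically. Januschowski and Pfetsch determined when a packing inequality defines a facet of this polytope. We give a short, self-contained proof of their theorem and correct its statement for the first node. The proof uses only colorings in which all classes, except possibly one pair, are singletons.

The same method characterizes the facets among packing-clique, shifted column, and clique shifted column inequalities whose leading position is off the main diagonal. Some of the original conditions for these classes have to be amended, as examples show.

## 1. Introduction

Permuting the colors of a partial coloring of a graph $G$ gives an equivalent solution. Orbitopes [6] remove this redundancy by retaining only assignment matrices with sorted columns. Januschowski and Pfetsch [5] studied the resulting polytope $\mathrm{OP}_k(G)$ for the maximum $k$-colorable subgraph problem, and found that its facets depend on how the nodes are numbered.

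Their central result, Theorem 13 of [5], characterizes the nodes $i$ for which the inequality "$i$ receives at most one color" defines a facet. Their later facet proofs are modeled on its proof. That proof divides the matrix into seven regions and treats each in a separate claim, with further subcases and several families of matrices built from truncated diagonals.

The purpose of this paper is to prove the theorem more simply. Instead of diagonals, we use arbitrary sets of nodes colored in increasing order. Such a set can be chosen to contain a prescribed node, so it no longer matters which rows a diagonal meets. What remains are four short cases, each consisting of the removal or exchange of one node.

The paper is arranged as follows. Section 1.1 describes earlier work, and Section 1.2 fixes notation. Section 2 contains the theorem and its complete proof. Section 3 treats the other five facet theorems of [5], with proofs in the appendix. The main proof depends on neither Section 3 nor the appendix.

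### 1.1. Related Work

Kaibel and Pfetsch [6] introduced orbitopes and determined their facets. Faenza and Kaibel [3] shortened the proof of the linear description by encoding the first 1 of each column in a path. We also argue through these first entries. Representing a color class by one of its nodes is the basis of the representatives formulations [1, 2]. Computational work on $\mathrm{OP}_k(G)$ appears in [4].

The only earlier proof of the packing facet theorem known to us is the one in [5]. From it we keep the standard strategy of showing that the tight points span every unit matrix. The equations in our necessity proof correspond to the dominating inequalities (10)–(12) there. Our contribution is the choice of colorings and the resulting shorter argument. All references to statements of [5], including the corrections, concern the preprint of March 2011.

### 1.2. Notation and Basic Definitions

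Throughout, $G=([n],E)$ is a simple graph and $n>k\ge2$, as in the part of [5] on orbitopes. Here $[n]=\{1,\dots,n\}$ and $[0]=\varnothing$. Let
$$\mathcal I=\{(s,t)\in[n]\times[k]: t\le s\}.$$
We write $\mathrm{row}_i$ for the positions of $\mathcal I$ in row $i$, $E^{st}$ for the unit matrices of $\mathbb R^{\mathcal I}$, and $x(T)$ for the sum of the entries of $x$ in $T$. A clique is nonempty by definition.

A *coloring* is a sequence $(Q_1,\dots,Q_m)$, $0\le m\le k$, of disjoint nonempty stable sets with
$$\min Q_1<\dots<\min Q_m .$$
We call $\min Q_t$ the *first node* of class $t$; it is at least $t$. We identify a coloring with the 0/1-matrix $x\in\mathbb R^{\mathcal I}$ in which $x_{st}=1$ exactly if $s\in Q_t$. Columns with disjoint supports are compared lexicographically by their first 1. Hence these matrices are exactly the partial $k$-colorings of $G$ with lexicographically non-increasing columns, and $\mathrm{OP}_k(G)$ is their convex hull.

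For $A\subseteq[n]$ with $|A|\le k$, let $\chi(A)$ be the coloring whose $t$-th class consists of the $t$-th smallest node of $A$. The following operations preserve the order of the first nodes, and so turn colorings into colorings:

- adding to a class $\{p\}$ an uncolored node $q>p$ that is not adjacent to $p$;
- removing a node that is not first in its class, or any node of the last class (which is dropped if it becomes empty).

Since $\chi([t-1]\cup\{s\})-\chi([t-1])=E^{st}$, the polytope is full-dimensional. A valid inequality with right-hand side 1 therefore defines a facet if and only if the colorings satisfying it with equality span $\mathbb R^{\mathcal I}$ linearly.

## 2. Packing Inequalities

**Theorem 1.** *Let $n>k\ge2$ and $i\in[n]$. The packing inequality $x(\mathrm{row}_i)\le1$ defines a facet of $\mathrm{OP}_k(G)$ if and only if both of the following hold:*

1. *$i=1$, or some node $v\le\min(k,i-1)$ is not adjacent to $i$;*
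2. *every node $u>i$ has a non-neighbor in $[i]$.*

*Proof.* Let $F$ be the set of colorings in which $i$ is colored, and let $L$ be its linear span. The inequality defines a facet exactly if $L=\mathbb R^{\mathcal I}$.

"$\Rightarrow$" In every coloring of $F$, the first node of class 1 lies in $[i]$. So if (2) fails for $u$, then $x_{u1}=0$ on $F$.

Suppose (1) fails, and let $m=\min(k,i-1)\ge1$. If $x\in F$ has $x_{mm}=1$, then the neighbors $1,\dots,m$ of $i$ have the colors $1,\dots,m$. The color of $i$ thus exceeds $m$, which is possible only if $i=m+1\le k$ and $x_{ii}=1$. Conversely, $x_{m+1,m+1}=1$ implies $x_{mm}=1$. Reading $x_{k+1,k+1}$ as 0, we obtain
$$x_{mm}=x_{m+1,m+1}\qquad\text{on }F. \tag{$*$}$$
In both cases $L\ne\mathbb R^{\mathcal I}$.

"$\Leftarrow$" We show that $E^{st}\in L$ for all $(s,t)\in\mathcal I$. This holds whenever removing a node $s$ of color $t$ turns one member of $F$ into another. If $i>1$, fix $v$ as in (1). If $i=1$, the first two cases do not occur.

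*Case 1: $s=v$, or $v<s<i$ and $t\ge2$.* Choose a $t$-element set $A\subseteq[s]$ containing $v$ and $s$. In $\chi(A)$, add $i$ to the class of $v$. The result lies in $F$ and has $s$ in its last class, class $t$. Remove $s$.

*Case 2: all other positions with $s<i$.* Here $t\le s<v\le k$ or $t=1$. In either event $t\le v$ and $t<k$, so
$$E^{st}-E^{vt}=\chi([t-1]\cup\{s,i\})-\chi([t-1]\cup\{v,i\})\in L .$$
By Case 1, $E^{vt}\in L$.

*Case 3: $s=i$.* The coloring $\chi([t-1]\cup\{i\})\in F$ is the sum of $E^{it}$ and unit matrices covered by Cases 1 and 2.

*Case 4: $s>i$.* If $t\ge2$, choose a $t$-element set $A\subseteq[s]$ containing $i$ and $s$, and remove $s$ from $\chi(A)$. If $t=1$, take a non-neighbor $w\le i$ of $s$, which exists by (2). Add $s$ to the class of $w$ in $\chi(\{w,i\})$, and remove it again. ∎

**Remark 2.** For $i\ge2$, Theorem 1 is exactly Theorem 13 of [5]. The alternative "$i=1$" is missing there, so that the first condition can never hold for node 1. However, $x_{11}\le1$ does define a facet when node 1 is isolated.

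## 3. Further Inequalities

Fix a *leading position* $(i,j)\in\mathcal I$ with $j<i$, and put $\eta=i-j+1$. As in [6], $\langle\rho,t\rangle=(\rho+t-1,t)$ denotes the position in column $t$ on *diagonal* $\rho$. Let $C\subseteq\{j,\dots,i\}$ be a clique containing $i$, and define
$$B=\{(i,t)\in\mathcal I:t\ge j\},\qquad K=C\times\{j\},\qquad R=\{\langle\rho,t\rangle\in\mathcal I:\rho\le\eta,\ t\ge j\}.$$
Each $T\in\{B,K\}$ satisfies $(i,j)\in T\subseteq R$, and $x(T)\le1$ is valid. We call $T$ *spanning* if the restrictions $x|_R$ of the colorings with $x(T)=1$ span $\mathbb R^R$. This property is the common part of the remaining facet theorems.

**Lemma 3.**

(a) *For $j<k$, the set $B$ is spanning if and only if some node $v$ with $j\le v\le\min(k,i-1)$ is not adjacent to $i$.*

(b) *The set $K$ is spanning if and only if $C$ is a maximal clique of $G[\{j,\dots,i\}]$ and the following condition holds.*

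> $(\star)$ *For every $(b,c)\in R$ with $c>j$, there are nodes $v$ and $w$ with $j\le v<b$ and $v\le w\in C\setminus\{b\}$, equal or non-adjacent, such that at least $c-j-1$ nodes other than $w$ lie strictly between $v$ and $b$.*

*Condition $(\star)$ is automatic if $j\in C$ or $j=k$.*

For $j=k$, the set $B$ equals $K$ with $C=\{i\}$, so part (b) covers it.

### 3.1. Packing-Clique Inequalities

**Theorem 4.** *Let $j<i$, and let $i$ be adjacent to all nodes of $[i-1]$. Put $W=[i]$ if $j\ge2$, and $W=C$ if $j=1$. The inequality*
$$\sum_{t<j}x_{it}+x(K)\le1$$
*is valid for $\mathrm{OP}_k(G)$. It defines a facet if and only if*

1. *$K$ is spanning;*
2. *$j=1$, or $\{j-1,\dots,i-1\}$ is not a clique; and*
3. *every node $u>i$ has a non-neighbor in $W$.*

For $j\ge2$ and $j\in C$, this is Theorem 15 of [5]. For $j\notin C$, it is Theorem 17 there with $(\star)$ in place of the last condition. Both of those statements use $W=[i]$ also for $j=1$, which does not suffice.

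**Example 5.** Let $n=4$, $k=2$, $E=\{13,14,23,34\}$, $(i,j)=(3,1)$, and $C=\{1,3\}$. The conditions of [5, Theorem 15] hold. Yet $x_{11}+x_{31}\le1$ defines no facet, because $\{1,3,4\}$ is a clique.

### 3.2. Shifted Column and Clique Shifted Column Inequalities

Let $j\ge2$. A *shifted column* is a set $S=\{\langle\rho,c_\rho\rangle:\rho\in[\eta]\}$ with $1\le c_1\le\dots\le c_\eta<j$. For $c<j$, let
$$U_c=\{\rho+c-1:\rho\in[\eta],\ c_\rho<c\}.$$
These are the nodes whose position in column $c$ lies on a diagonal of $S$, to the right of $S$. They are the sets $U_c$ of [5], restricted to the first $\eta$ diagonals.

**Theorem 6.** *Let $2\le j<i$, let $S$ be a shifted column, and let $T\in\{B,K\}$. The inequality $x(T)\le x(S)$ is valid for $\mathrm{OP}_k(G)$. It defines a facet if and only if $T$ is spanning and no $U_c$ with $c<j$ is a clique.*

For $T=B$ and $j<k$, this is Theorem 20 of [5]; the restriction $j<k$ is noted in Remark 22 there. For $T=K$ and $j\in C$, it is Theorem 23. For $T=K$ and $j\notin C$, it is Theorem 24, with $(\star)$ in place of the last condition and with $c$ ranging up to $j-1$.

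The last condition of Theorems 17 and 24 in [5] does have to be replaced, since it is not necessary.

**Example 7.** Let $n=6$, $k=3$, $(i,j)=(6,2)$, and $C=\{4,5,6\}$. Let $E$ consist of $25$, $34$, $45$, and all edges at node 6. The clique $C$ is maximal in $G[\{2,\dots,6\}]$. Condition $(\star)$ holds with $(v,w)=(2,4)$ for $b=3$, with $(3,5)$ for $b=4$, and with $(4,4)$ for $b=5,6$.

Hence both $x_{61}+x(K)\le1$ and $x(K)\le x_{11}+\dots+x_{51}$ define facets. At position $(4,3)$, however, the condition of [5] requires node 2 to have a non-neighbor in $\{5,6\}$, and it has none.

## 4. Conclusion

The packing facet theorem rests on two moves: removing a node, and exchanging one singleton class for another. The same moves handle the other inequality classes above. It would be interesting to see how far they extend to the inequalities that [5] derives from stable set inequalities other than clique inequalities.

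## Appendix A. Proofs for Section 3

The first nodes of a coloring increase strictly, so their diagonals increase weakly. Consequently:

> (M) If the first node of class $t$ lies on diagonal $d$, then every 1 in the columns $t,\dots,k$ lies on a diagonal $\ge d$.

### A.1. Spanning Sets

*Proof of Lemma 3.* (a) Delete the first $j-1$ nodes and colors, and renumber the rest. Dropping the first $j-1$ classes of a coloring gives a coloring of the smaller instance. Every coloring of that instance arises in this way, since we can prefix the classes $\{1\},\dots,\{j-1\}$.

The smaller instance has $k-j+1\ge2$ colors, $B$ becomes $\mathrm{row}_\eta$ with $\eta\ge2$, and $R$ becomes the union of the first $\eta$ diagonals. The stated condition becomes condition (1) of Theorem 1.

If it fails, then $(*)$ is a nontrivial equation supported on $R$. If it holds, the proof of Theorem 1 yields all unit matrices of $R$. Indeed, that proof uses condition (2) only for the positions $(s,1)$ with $s>\eta$, and these lie outside $R$.

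(b) "$\Rightarrow$" Every position of $R$ must carry a 1 in some coloring with $x(K)=1$. For the positions in column $j$, this forces $C$ to be maximal. For $(b,c)\in R$ with $c>j$, take such a coloring. Let $v$ be the first node of class $j$, and let $w$ be the node of $C$ in that class. The first nodes of the classes $j+1,\dots,c-1$ differ from $w$ and lie strictly between $v$ and $b$. This gives $(\star)$.

"$\Leftarrow$" For $w\in C$, the coloring $\chi([j-1]\cup\{w\})$ restricts to $E^{wj}$. By maximality, any other $s\in\{j,\dots,i\}$ has a non-neighbor $w\in C$. The coloring $(\{1\},\dots,\{j-1\},\{s,w\})$ then restricts to $E^{sj}+E^{wj}$.

For $(b,c)\in R$ with $c>j$, take $v$, $w$, and a set $Z$ of $c-j-1$ intermediate nodes as in $(\star)$. In $\chi([j-1]\cup\{v\}\cup Z\cup\{b\})$, add $w$ to the class of $v$ if $w\ne v$. Removing $b$ preserves $x(K)=1$, so we obtain $E^{bc}$.

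Finally, $(\star)$ holds with $v=w=j$ if $j\in C$, and it is vacuous if $j=k$. ∎

### A.2. Packing-Clique Inequalities

*Proof of Theorem 4.* If $i$ is colored, it is the first node of its class. If its color is $t<j$, it lies on diagonal $i-t+1>\eta$, so $x|_R=0$ by (M). This proves validity. It also shows that the set $F$ of tight colorings consists of those with $x(K)=1$ and those in which $i$ has a color less than $j$. Let $L$ be the span of $F$.

"$\Rightarrow$" Every $x\in F$ has $x(K)=1$ or $x|_R=0$, so $L=\mathbb R^{\mathcal I}$ implies (1). In every $x\in F$, class 1 contains a node of $W$. If (3) fails for $u$, then $x_{u1}=0$ on $F$.

If (2) fails, then $\sum_{s<i}x_{s,j-1}=x(K)$ on $F$. Indeed, if $x(K)=1$, exactly one node of the clique $\{j-1,\dots,i-1\}$ has color $j-1$. Otherwise $i$ is first in a class $t\le j-1$, and no smaller node has color $j-1$.

"$\Leftarrow$" We first show that $E^{st}\in L$ for all $(s,t)\notin R$. Such a position has $t<j$ or $s>i$.

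*Case 1: $s<i$ and $t<j$.* The coloring $y^s=\chi([t-1]\cup\{s,i\})$ lies in $F$. By (2), there are non-adjacent nodes $p<q$ in $\{j-1,\dots,i-1\}$. Then $y^p+E^{qt}\in F$, so $E^{qt}\in L$. Hence $E^{st}=E^{qt}+y^s-y^q\in L$.

*Case 2: $s=i$ and $t<j$.* Use $\chi([t-1]\cup\{i\})\in F$ and Case 1.

*Case 3: $s>i$.* If $t=1$, argue as in Case 4 of Theorem 1, with $w\in W$. If $t\ge2$, let $A$ consist of $i$ and the $t-1$ largest nodes of $[s]\setminus\{i\}$. In $\chi(A)$, node $i$ has color $\max(1,t-s+i)$, which is at most $j$ because $(s,t)\notin R$. Remove $s$.

Now every coloring with $x(K)=1$ lies in $F$, so its restriction to $R$ lies in $L$. By (1), $L=\mathbb R^{\mathcal I}$. ∎

### A.3. Shifted Column and Clique Shifted Column Inequalities

*Proof of Theorem 6.* We use the following form of [6, Lemma 8].

> (H) If a coloring has a 1 at $\langle\rho,t\rangle$ with $\rho\le\eta$ and $t>c_\rho$, then it has a 1 at $\langle\delta,c_\delta\rangle$ for some $\delta\le\rho$.

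To prove (H), map $\delta\in[\rho]$ to the diagonal of the first node of class $c_\delta$. By (M), this is a weakly increasing map from $[\rho]$ to itself, so it has a fixed point.

By (H), $x(S)=0$ implies $x|_R=0$, which proves validity. Let $F$ be the set of colorings with $x(T)=x(S)$. Since $0\in F$, the inequality defines a facet exactly if the span of $F$ has codimension 1.

"$\Rightarrow$" We exhibit a second, independent equation on $F$ if a condition fails. Every $x\in F$ has $x(T)=1$ or $x|_R=0$. So if $T$ is not spanning, a nontrivial equation supported on $R$ holds on $F$.

Suppose that $U_c$ is a clique. Let $S_0$ be the part of $S$ on the first $|U_c|$ diagonals. As in [5], consider the shifted column $S'=(U_c\times\{c\})\cup(S\setminus S_0)$. We claim that
$$x(U_c\times\{c\})=x(S_0)\qquad\text{on }F.$$
Both sides are 0 or 1. If the left side is 1, so is the right side by (H). If the right side is 1, then $x(T)=1$ and $x(S\setminus S_0)=0$. The valid inequality $x(T)\le x(S')$ then shows that the left side is 1. This equation is nontrivial and does not involve $x_{ij}$.

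"$\Leftarrow$" It suffices to show that the span $L$ of $F\cup\{E^{ij}\}$ contains every unit matrix.

*Case 1: positions $\langle\rho,t\rangle$ with $\rho>\eta$, or with $\rho\le\eta$ and $t<c_\rho$.* The coloring $\chi(\{\rho,\dots,\rho+t-1\})$ has no 1 in $S\cup T$. Remove its last node.

*Case 2: positions in $R$.* Take a coloring with $x(T)=1$, and replace its first $j-1$ classes by $\{1\},\dots,\{j-1\}$. The result meets $S$ only in $\langle1,c_1\rangle$, so it lies in $F$. By Case 1, $\chi([j-1])+x|_R\in L$. The choice $x=\chi([j-1]\cup\{i\})$ gives $\chi([j-1])\in L$. Thus $x|_R\in L$ in general, and since $T$ is spanning, $L\supseteq\mathbb R^R$.

*Case 3: positions $(s,c)$ with $c<j$ and $s\in U_c$.* Put $\delta=|U_c|$, so that $U_c=\{c,\dots,c+\delta-1\}$ and $c_\delta<c$. Let
$$y^s=\chi\big([c-1]\cup\{s\}\cup\{c+\delta,\dots,j+\delta-2\}\cup\{i\}\big).$$
Its 1s in the columns $c+1,\dots,j-1$ lie on diagonal $\delta$, and its last 1 is at $(i,j)$. It meets $S$ only in $\langle1,c_1\rangle$, so $y^s\in F$. As $U_c$ is not a clique, it contains non-adjacent nodes $p<q$. Then $y^p+E^{qc}\in F$, so $E^{qc}\in L$ and $E^{sc}=E^{qc}+y^s-y^q\in L$.

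*Case 4: positions $\langle\rho,c_\rho\rangle\in S$.* The coloring $\chi(\{\rho,\dots,\rho+j-2\}\cup\{i\})$ lies in $F$. It has a 1 at $\langle\rho,c_\rho\rangle$, and its other 1s are covered by Cases 1–3. ∎
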